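# Elastic Consistency Beyond Gradients: Tight Error Floors for Higher-Order, Coordinate and Zeroth-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic consistency describes a distributed system by a bound $\delta$ on the distance between the true parameter and the view at which a processor evaluates the objective. Nadiradze et al. showed that SGD converges under this condition up to a term of order $\delta^2$. They asked whether the framework extends to coordinate, zeroth-order and second-order methods.

For smooth convex objectives, we determine the accuracy that each of these families can reach with polynomially many queries, up to logarithmic factors. If the gradient is $L$-Lipschitz, the Hessian is $H$-Lipschitz, and a minimizer in $\mathbb R^d$ has norm at most $R$, then the error floor of second-order methods is $\min\{L\delta^2,\ H\delta^2R,\ H\delta^3d\}$. The lower bound holds for every randomized algorithm, even if the views differ from the parameter only by independent isotropic noise, and the algorithm sees each view and all derivatives there. We prove the analogous result for every order above two.

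## 1 Introduction

Distributed training rarely keeps all copies of a model identical. Updates are delayed, dropped or compressed, so a processor sees a *view* $v_t$ in place of the true parameter $x_t$. Stochastic gradient descent (SGD) then becomes
$$x_{t+1}=x_t-\alpha\,\widetilde G(v_t),$$
where $\alpha$ is the learning rate and $\widetilde G$ is a stochastic gradient of the objective $f$.

Nadiradze, Markov, Chatterjee, Kungurtsev and Alistarh [1] observed that many systems satisfy one condition, called *elastic consistency*:
$$\mathbb E\|x_t-v_t\|^2\le \delta^2,\qquad \delta=\alpha B. \tag{1}$$
The system enters their convergence bounds only through terms proportional to $\delta^2$. Their paper closes by asking whether the condition extends to other methods, of two kinds:

- **Methods that use more than a gradient.** A Hessian can correct a gradient taken at the wrong point, as in delay compensation [3]. If the Hessian is $H$-Lipschitz, the derivatives at $v_t$ determine $f(x_t)$ within $H\delta^3$. One may therefore hope to replace $\delta^2$ by $\delta^3$.
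- **Methods that use less.** Coordinate and zeroth-order methods assemble a direction from many scalar measurements, each of which may be taken at a different view.

How much accuracy does a given level of consistency permit, once we are free to choose the method?

**Contribution.** We answer this question for smooth convex objectives.

1. With derivatives up to order $q\ge2$, the last of which is $H$-Lipschitz, every algorithm making $T$ queries has worst-case error
$$\Omega\Big(\min\Big\{L\delta^2,\ \ H\delta^qR,\ \ H\delta^{q+1}\frac d{\log T}\Big\}\Big).$$
In high dimension, Hessians therefore do not improve the exponent of $\delta$. If $HR\ge L$, they do not improve on the floor of gradient descent by more than a constant.
2. Each of the three terms is attained, the last up to logarithms. Above a constant multiple of $H\delta^qR$, the optimal rate for exact oracles is preserved. The consistency term in the strongly convex bounds of [1] can be improved by exactly one factor of the condition number.
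3. The floor is $L\delta R\sqrt d$ for coordinate methods. For zeroth-order methods it is $\min\{L\delta R\sqrt d,\ L\delta^2d^2\}$, up to logarithms.

## 2 Elastic Oracles

**Properties of the Objective Function.** Norms are Euclidean, or the induced operator norms. Let $\mathcal F(L,R)$ be the class of convex $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and a minimizer $x^*$ of norm at most $R$. The *error* of a point $x$ is $f(x)-f^*$, where $f^*=f(x^*)$.

For $q\ge2$, the class $\mathcal F_q(L,H,R)$ also requires the derivative $D^qf$ to be $H$-Lipschitz. Here we allow $L=\infty$. The Taylor polynomial $\mathcal T_v$ of order $q$ at $v$ satisfies
$$|f(x)-\mathcal T_v(x)|\le \frac{H\|x-v\|^{q+1}}{(q+1)!},\qquad \|\nabla f(x)-\nabla \mathcal T_v(x)\|\le \frac{H\|x-v\|^q}{q!}. \tag{2}$$

**Algorithms.** An algorithm knows the class parameters and $\delta$, makes $T\geq2$ adaptive queries, and outputs any point $\hat x$. We count queries over all processors and do not restrict computation.

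For a target error $\epsilon$, write $\kappa=2+LR^2/\epsilon$. We call $\epsilon$ *polynomially attainable* if $\operatorname{poly}(d,\kappa)$ queries reach it with probability at least $0.9$, for every objective in the class and every admissible oracle. The positive constants $c,C$ depend at most on $q$ and may change between occurrences.

### 2.1 Elastic Oracle Definition

**Definition 1 (Elastic Oracle).** Given a query at $x$, a *$\delta$-elastic oracle* chooses a view $v$ with $\|v-x\|\le\delta$. The choice may depend on $f$, the query and the history.

- An oracle *of order $q$* returns $v,f(v),\dots,D^qf(v)$.
- A *coordinate* oracle also receives an index $i$, and returns only $\partial_if(v)$.
- A *value* oracle returns only $f(v)$.

The radius is fixed, as it is under the constant learning rates of [1]. We require the bound to hold surely. Our lower bounds therefore apply under (1), while our upper bounds use this stronger form. There is no sampling noise, so every floor below is due to inconsistency alone.

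## 3 Elastic Consistency and Higher-Order Convergence

This section states the main results. Their proofs are in Appendix A.

### 3.1 Consistency Sufficient for a Given Accuracy

**Theorem 2.** *Let $q\ge2$ and $\delta\le R$. The following hold on $\mathcal F_q(L,H,R)$ with any $\delta$-elastic oracle of order $q$. Parts (a) and (c) assume $L<\infty$.*

*(a) Averaged gradient descent has error at most $LR^2/T+L\delta^2$.*

*(b) For $\epsilon\ge CH\delta^qR$, a deterministic algorithm reaches error $\epsilon$ with $C+C(HR^{q+1}/\epsilon)^{2/(3q+1)}$ queries.*

*(c) Every $\epsilon\ge CH\delta^{q+1}d\sqrt{\log(d\kappa)}$ is polynomially attainable.*

Part (a) is due to Devolder, Glineur and Nesterov [2].

With unlimited queries, the error can be made $O(H\delta^{q+1})$ in every dimension: query a $\delta$-net of the ball of radius $R$ and apply (2). We show next that this accuracy is out of reach for efficient methods.

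### 3.2 Consistency Necessary for a Given Accuracy

Our lower bound uses a mild oracle. The *isotropic oracle* sets $v_t=x_t+\xi_t$, where the $\xi_t$ are independent and uniform in the ball of radius $\delta$. It returns $v_t$, the value $f(v_t)$, and the derivatives of **all** orders at $v_t$. Its displacements are oblivious to both the algorithm and the objective.

**The Convex Case.**

**Theorem 3.** *Let $q\ge2$, $R\ge C\delta$ and $d\ge C\log T$. For every randomized algorithm making $T$ queries to the isotropic oracle, there is a $C^\infty$ function $f\in\mathcal F_q(L,H,R)$ on which, with probability at least $1/2$,*
$$f(\hat x)-f^*\ \ge\ c\,\min\Big\{L\delta^2,\ \ H\delta^qR,\ \ H\delta^{q+1}\frac{d}{\log T}\Big\}.$$

For exact oracles of order $q$, every deterministic algorithm has error $\Omega(HR^{q+1}T^{-(3q+1)/2})$ on some function in $\mathcal F_q(\infty,H,R)$, in sufficiently large dimension [4, Theorem 3]. An exact oracle is $\delta$-elastic, so Theorems 2(b) and 3 give the complete dimension-free rate.

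**Corollary 4.** *For $q\geq2$ and $R\ge C\delta$, the minimax error of deterministic algorithms on $\mathcal F_q(\infty,H,R)$, over all dimensions and all $\delta$-elastic oracles of order $q$, is*
$$\Theta\Big(\frac{HR^{q+1}}{T^{(3q+1)/2}}+H\delta^qR\Big).$$

**The Strongly Convex Case.**

**Theorem 5.** *Let $L/\mu\ge C$ and $d\ge C\sqrt{L/\mu}\,\log T$. Every randomized algorithm making $T$ queries to the isotropic oracle has*
$$\|\hat x-x^*\|^2\ge c\,(L/\mu)\,\delta^2$$
*with probability at least $1/2$ on some $L$-smooth, $\mu$-strongly convex function whose Hessian is $C\sqrt{L\mu}/\delta$-Lipschitz.*

*Conversely, on every $L$-smooth, $\mu$-strongly convex function, gradient descent with views within distance $\delta$ has $\limsup_t\|x_t-x^*\|^2\le6(L/\mu)\delta^2$.*

**Discussion.** When $L\delta^2\ge H\delta^qR$, there is a threshold at $\epsilon\asymp H\delta^qR$. Above it, inconsistency costs a constant factor in queries. Below it, Theorem 3 forces
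$$T\ge\exp\big(c\,d\min\{1,\ H\delta^{q+1}/\epsilon\}\big).$$

The leading consistency term in the strongly convex bounds of [1] has order $(L/\mu)^2\delta^2$. By Theorem 5, one factor $L/\mu$ can be removed, and in high dimension no efficient method removes the other. This holds even though the Hessians at the view and at the parameter differ by only $O(\sqrt{L\mu})$.

The hard instance is a long valley whose floor descends in a hidden direction. Its cross-section is high-dimensional, so a noisy view almost always lands on a wall. Along the valley, the walls become steeper at a rate that cancels the descent at distance $\delta$ from the floor.

In units where $\delta\approx1$, the model for this cancellation is $s(\|z\|^2-1)$, with $s$ running along the valley and $z$ across it. The second derivative of this function grows with $s$, but all higher derivatives stay bounded. A bound on $L$ therefore limits the depth of the valley, whereas a bound on $H$ limits only its slope. The work lies in making the cancellation exact for all derivatives while keeping the function convex.

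## 4 Weaker Oracles and their Error Floors

The proofs for this section are in Appendix B.

### 4.1 Coordinate Methods

**Theorem 6.** *On $\mathcal F(L,R)$ with a $\delta$-elastic coordinate oracle, every $\epsilon\ge CL\delta R\sqrt d$ is polynomially attainable. For $d\ge2$, every algorithm has, for some objective and oracle, error at least $cL\min\{R^2,\delta R\sqrt d\}$ with probability at least $1/2$, regardless of $T$.*

### 4.2 Zeroth-Order Methods

**Theorem 7.** *On $\mathcal F(L,R)$ with a $\delta$-elastic value oracle, every*
$$\epsilon\ge CL\min\{\delta R\sqrt d,\ \ \delta^2d^2\log(d\kappa)\}$$
*is polynomially attainable. For $d\ge C\log T$, every algorithm making $T$ queries has, for some objective and oracle and with probability at least $1/2$, error at least*
$$cL\min\big\{R^2,\ \ \delta R\sqrt{d/\log T},\ \ \delta^2(d/\log T)^2\big\}.$$

Unlike Theorem 3, these two lower bounds use an adversary that sees the whole query before choosing the view. If a processor first fixes its view and then samples a coordinate, it obtains an unbiased gradient estimate at that view, and the analysis of [1] applies.

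### 4.3 Error Floors for Elastic Oracles

| Oracle | Error floor | Novelty |
|---|---|---|
| Gradient, on $\mathcal F(L,R)$ | $L\delta^2$ | Upper bound from [2] |
| Order $q\ge2$ | $\min\{L\delta^2,\ H\delta^qR,\ H\delta^{q+1}d\}$ | New |
| Coordinate | $L\delta R\sqrt d$ | Elementary |
| Value | $\min\{L\delta R\sqrt d,\ L\delta^2d^2\}$ | New; builds on [11, 12] |

*Table 1: Floors for polynomially many queries when $R\geq C\delta$ and $d\ge C\log T$. Entries are capped at $LR^2$ and omit logarithmic factors.*

**Implications.** Each row converts a consistency constant $B$ into the best accuracy that the radius $\delta=\alpha B$ can guarantee. A better guarantee for a particular system must use more about that system than the size of $x_t-v_t$.

## 5 Related Work and Discussion

The lower bound stated in [1] concerns SGD on a quadratic. It does not constrain higher-order methods, since one second-order answer at a known view reveals a quadratic completely. Devolder et al. [2] treat gradients at shifted points as an example of their inexact oracle. The upper bound in Theorem 5 follows their argument, and the same dependence on $L/\mu$ is implicit in Stich and Karimireddy [6].

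The closest higher-order work studies additive errors in derivatives. Agafonov et al. [7] analyze inexact tensor methods, and Chen et al. [8] obtain optimal rates with exact gradients and inexact Hessians. Lower bounds for such oracles do not transfer to ours, which must report true derivatives at a disclosed point. The distinction matters already at first order: gradients at shifted points have additive error up to $L\delta$, yet their floor is $L\delta^2$ rather than $L\delta R$. Theorem 3 shows that this gain has no dimension-free analogue at higher orders. The exact-oracle lower bounds [4, 5] decay polynomially in $T$ and give no floor.

Our algorithm for Theorem 2(b) is Monteiro–Svaiter acceleration [9] with the damping of Carmon et al. [10], and with parameters fixed within epochs as in [8].

For additive errors in function values, Belloni et al. [11] tolerate noise $\epsilon/d$. Singer and Vondrák [13] and Risteski and Li [12] prove lower bounds by hiding a direction through concentration of measure, an idea we also use. The algorithm of [11] assumes a fixed perturbed function, whereas our errors are adaptive and may grow away from the optimum. We therefore prove Lemma 9 directly, using Gaussian smoothing [16] with an adapted covariance, in the spirit of [14, 15].

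Our results concern the consistency abstraction. We do not claim that every system in [1] realizes the worst case. The logarithmic gaps remain open, as does the optimal rate above the floor when both $L$ and $H$ are active constraints.

## A Detailed Proofs

Auxiliary notation is local to each subsection.

### A.1 Complete Proof of the Dimension-Free Upper Bounds

**Proof of Theorem 2(a) and the upper bound in Theorem 5.** Let $x_0=0$ and $x_{t+1}=x_t-\nabla f(v_t)/(2L)$. The tangent function $\ell_t$ at $v_t$ satisfies
$$\ell_t(y)\le f(y)\le \ell_t(y)+L\|y-x_t\|^2+L\delta^2.$$
The point $x_{t+1}$ minimizes the right side, so
$$f(x_{t+1})\le \ell_t(x^*)+L\|x_t-x^*\|^2-L\|x_{t+1}-x^*\|^2+L\delta^2.$$
Using $\ell_t(x^*)\le f^*$ and averaging proves (a).

Under strong convexity, $\ell_t(x^*)\le f^*-\frac\mu4\|x_t-x^*\|^2+\frac\mu2\delta^2$. Hence
$$\|x_{t+1}-x^*\|^2\le\Big(1-\frac\mu{4L}\Big)\|x_t-x^*\|^2+\frac32\delta^2,$$
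which gives the claimed limit. ∎

**Lemma 8.** *Let $C_0=4\cdot18^{(q+1)/2}$, and suppose $C_0H\delta^qR\le\epsilon\le C_0HR^{q+1}$. Put $k=(C_0HR^{q+1}/\epsilon)^{2/(3q+1)}$. From a point $x_0$ of error at most $\epsilon$, one can find a point of error at most $3\epsilon/4$ with $O(k)$ queries.*

*Proof.* The hypotheses give $1\le k\le R/\delta$. With $\varrho=\sqrt{18}\,Rk^{-3/2}$, we have
$$H\varrho^{q+1}=\frac\epsilon{4k},\qquad \frac{R^2(6H\varrho^q)^2}{2\epsilon k^2}=\frac{\epsilon}{16k},\qquad 3H\delta^{q+1}\le\frac\epsilon{16k}. \tag{3}$$

Set $z_0=0$, and let $\Pi$ be the projection onto the ball of radius $R$. Iteration $t$ is as follows.

1. Query $y=(1-\frac1k)x_t+\frac1kz_t$, receiving a view $v$. Let $\tilde x$ minimize the coercive function $\mathcal T_v(x)+\frac{3H}{q+1}\|x-y\|^{q+1}$.
2. Query $\tilde x$. By (2), this yields $g$ with $\|g-\nabla f(\tilde x)\|\le H\delta^q$.
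3. With $\Delta=\max\{\|\tilde x-y\|,\delta\}$ and $\gamma=\min\{1,(\varrho/\Delta)^q\}$, set
$$x_{t+1}=(1-\gamma)x_t+\gamma\tilde x,\qquad z_{t+1}=\Pi\Big(z_t-\frac{\gamma R^2}{\epsilon k}\,g\Big).$$

Optimality gives $\nabla\mathcal T_v(\tilde x)=3H\|\tilde x-y\|^{q-1}(y-\tilde x)$. Since $\|\tilde x-v\|\le2\Delta$, this vector is within $2H\Delta^q$ of $\nabla f(\tilde x)$. Considering separately $\|\tilde x-y\|\geq\delta$ and $\|\tilde x-y\|<\delta$, we obtain
$$\langle\nabla f(\tilde x),y-\tilde x\rangle\ge H\Delta^{q+1}-3H\delta^{q+1},\qquad \|\gamma g\|\le6\gamma H\Delta^q\le6H\varrho^q. \tag{4}$$

Write $h_t=f(x_t)-f^*$ and $Q_t=\frac{\epsilon}{2R^2}\|z_t-x^*\|^2$. Apply the tangent inequality at $\tilde x$ to $x_t$ and $x^*$, with weights $1-\frac1k$ and $\frac1k$. Together with convexity along $[x_t,\tilde x]$, this gives
$$h_{t+1}-h_t\le\gamma\Big(-\frac{h_t}k+\frac1k\langle\nabla f(\tilde x),z_t-x^*\rangle-\langle\nabla f(\tilde x),y-\tilde x\rangle\Big).$$
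The projection step gives
$$Q_{t+1}-Q_t\le-\frac\gamma k\langle g,z_t-x^*\rangle+\frac{R^2\|\gamma g\|^2}{2\epsilon k^2}.$$
Let $\Phi_t=h_t+Q_t$. Adding the two inequalities and using (3), (4) and $\|z_t-x^*\|\le2R$,
$$\Phi_{t+1}-\Phi_t\le-\frac\gamma k\big(h_t-2H\delta^qR\big)-\gamma H\Delta^{q+1}+\frac\epsilon{8k}.$$

Suppose $h_t>\epsilon/2$. Then the first two terms are nonpositive. If $\gamma=1$, the first is at most $-\epsilon/(4k)$. If $\gamma<1$, the second equals $-H\varrho^q\Delta\le-\epsilon/(4k)$. In both cases $\Phi$ decreases by at least $\epsilon/(8k)$.

Since $\Phi_0\le3\epsilon/2$, some $t\le\lceil12k\rceil$ has $h_t\le\epsilon/2$. One more query per iterate estimates $f(x_t)$ within $H\delta^{q+1}\le\epsilon/8$. Return the iterate with the smallest estimate. ∎

**Proof of Theorem 2(b).** Query the origin and minimize the resulting Taylor polynomial over the ball of radius $R$. By (2), the error is at most $4HR^{q+1}$. Apply Lemma 8 until the error bound is at most $\epsilon$. The costs form a geometric series with the stated sum. ∎

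### A.2 Complete Proof of the Dimension-Dependent Upper Bound

**Lemma 9.** *Let $f\in\mathcal F(L,R)$ and $\phi=f-f^*+\epsilon$. Suppose each query $x$ returns an adaptively chosen number within $\nu\sqrt{\epsilon\,\phi(x)}$ of $f(x)$, where $\nu=c/(d\sqrt{\log(d\kappa)})$. Then $\operatorname{poly}(d,\kappa)$ queries reach error $17\epsilon$ with probability at least $0.9$.*

*Proof.* Assume first that we know a number $\ell\in[f^*-2\epsilon,f^*-\epsilon]$. Put
$$\psi(x)=f(x)-\ell+\epsilon\|x\|^2/R^2.$$
Then $\psi\ge\phi\ge\epsilon$ and $\min\psi\le3\epsilon$.

The algorithm maintains a point $m$ and an invertible matrix $S$, initially $0$ and $RI$. For a standard Gaussian vector $\xi$, define
$$h(\xi)=\psi(m+S\xi),\qquad V=\mathbb Eh,\qquad \lambda=V/(5d).$$
The regularizer gives $\|S\|^2\le R^2V/\epsilon$, so $h$ is $\kappa V$-smooth. Jensen's inequality gives $h(0)\le V$. By Gaussian integration by parts,
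$$a:=\mathbb E\nabla h=\mathbb E[h\xi],\qquad M:=\mathbb E[\nabla h\,\xi^\top]=\mathbb E[h(\xi\xi^\top-I)].$$

Let $\mathcal G=(a,M-\lambda I)$. Such pairs carry the Euclidean norm, with the Frobenius norm on the matrix part. Choose $1\le s_0\le C\sqrt{\log(d\kappa)}$ so that a standard normal $s$ has $\mathbb E[s^2\mathbf 1_{|s|>s_0}]\le1/(20d\kappa)$. Put $\zeta=1/(20ds_0)$. For small $c$ we have $\nu\le\zeta/16$.

**Step 1: if $\|\mathcal G\|\le\zeta V$, then $\phi(m)\le6\epsilon$.** Write the minimizer of $h$ as $te$, with $t\ge0$ and $\|e\|=1$. Since $\zeta V=\lambda/(4s_0)$, we have $\operatorname{tr}M\le V/4$ and $e^\top Me\ge3\lambda/4$.

The function $p(s)=\mathbb E[\partial_eh\mid\langle e,\xi\rangle=s]$ is nondecreasing and $\kappa V$-Lipschitz. Thus
$$\tfrac34\lambda\le\mathbb E\big[s(p(s)-p(0))\big]\le s_0\,\mathbb E|p(s)-p(0)|+\tfrac14\lambda.$$
It follows that
$$\mathbb E[p(s)\operatorname{sign}s]=\mathbb E|p(s)-p(0)|\ge\lambda/(2s_0)\ge\|a\|\geq|\mathbb Ep(s)|.$$
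The weight $\omega=1+\operatorname{sign}\langle e,\xi\rangle$ therefore satisfies $\mathbb E[\omega\,\partial_eh]\ge0$.

By convexity, $Z=h(0)-h(\xi)+\langle\nabla h(\xi),\xi\rangle$ is nonnegative, and $\min h\ge h(0)-Z+t\,\partial_eh(\xi)$. Multiply by $\omega$ and take expectations:
$$\min h\ge h(0)-2\mathbb EZ=2V-h(0)-2\operatorname{tr}M\ge V/2.$$
Hence $\phi(m)\le h(0)\le V\le6\epsilon$.

**Step 2: otherwise a potential decreases.** Let $\Phi=\log V-\frac1{5d}\log|\det S|$. The bounds $V\ge\epsilon$ and $\|S\|^2\le R^2V/\epsilon$ imply $\Phi\ge\log\epsilon-\frac15\log R$. Initially $V\le2d\kappa\epsilon$, so $\Phi$ starts within $\log(2d\kappa)$ of this bound.

Consider the update $(m,S)\leftarrow(m+Sb,\ S(I+E))$, with $E$ symmetric and $\|E\|_F\le\frac12$. By smoothness of $h$ and $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$, it changes $\Phi$ by at most
$$\langle\mathcal G,(b,E)\rangle/V+\kappa\|(b,E)\|^2.$$

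Given an estimate with $\|\hat{\mathcal G}-\mathcal G\|\le\zeta V/4$, take $(b,E)=-\frac{\zeta}{4\kappa}\hat{\mathcal G}/\|\hat{\mathcal G}\|$, or zero if $\hat{\mathcal G}=0$. If $\|\mathcal G\|>\zeta V$, then $\Phi$ decreases by at least $\zeta^2/(16\kappa)$. So Step 1 applies to one of the first $O(\kappa\zeta^{-2}\log(2d\kappa))$ iterates. We run this many iterations.

**Step 3: estimating $\mathcal G$.** We have $\mathcal G=\mathbb E[h\,\Xi]$, where $\Xi=(\xi,\ \xi\xi^\top-(1+\frac1{5d})I)$. Average $\hat h\,\Xi$ over fresh samples, where $\hat h$ is computed from the oracle's answer.

For a unit pair $(b,E)$ with $E$ symmetric,
$$\mathbb E\langle\Xi,(b,E)\rangle^2=\|b\|^2+2\|E\|_F^2+\Big(\frac{\operatorname{tr}E}{5d}\Big)^2\le3.$$
By Cauchy–Schwarz, the bias of each sample, conditional on the past, is at most $\sqrt3\,\nu\sqrt{\epsilon V}\le\zeta V/8$.

Smoothness and nonnegativity of $h$ give $|\hat h|\le2h\le2V(2+\kappa\|\xi\|^2)$. The conditional second moments are therefore at most $V^2\operatorname{poly}(d,\kappa)$. The centered samples are martingale differences. By Chebyshev's inequality and a union bound, polynomially many samples give the required accuracy in all iterations with probability at least $0.9$.

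**Step 4: removing the knowledge of $\ell$.** An answer at $x$, minus $f^*-\epsilon$, lies in $[\phi(x)/2,\,3\phi(x)/2]$. Also $3\phi(0)/2\le\kappa\epsilon$. So if $\hat f$ is an answer at the origin, one of the numbers $\hat f-j\epsilon$, for $0\le j\le\lceil\kappa\rceil$, is a valid $\ell$.

Run the method for each of them, query all resulting points $m$, and return the one with the smallest answer. It satisfies $\phi\le3\cdot6\epsilon$. ∎

**Proof of Theorem 2(c).** A query at $x$ yields $\mathcal T_v(x)$, which is within $H\delta^{q+1}$ of $f(x)$. Apply Lemma 9 with $\epsilon/17$ in place of $\epsilon$. ∎

### A.3 Complete Proof of the Lower Bounds

Write $x=(z,y)\in\mathbb R^m\times\mathbb R^n$, where $m=\lceil d/2\rceil$ and $n=\lfloor d/2\rfloor$. Fix $r\ge84$. For a unit vector $u\in\mathbb R^n$, define the position along the valley by
$$s_u(y)=3r-\|y-3ru\|.$$
Using this curved coordinate in place of $\langle u,y\rangle$ makes the required dimension linear in $r$ rather than quadratic. Constants $C_j$ below depend only on $j$.

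**Lemma 10.** *There are convex $C^\infty$ functions $F_u$ on $\mathbb R^d$, and a $C^\infty$ function $F_0$ independent of $u$, with the following properties.*

1. *$\|D^2F_u\|\le Cr$, and $\|D^jF_u\|\le C_j$ for all $j\ge3$.*
2. *$F_u=F_0$ on the open set $\{\|z\|^2>2,\ s_u(y)<1\}$.*
3. *$F_u(0,ru)\le-r$, and $F_u(x)\ge-3(s_u(y)+6)_+$ everywhere. Moreover, $F_u(x)\ge0$ when $\|x\|\ge2r$.*

*Proof.* **Step 1: building blocks.** Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\theta'\le2$. Let $\Theta(t)=\int_{-\infty}^t\theta$ and $\Gamma(t)=\int_{-\infty}^t\Theta$. Then
$$(t-2)_+\le\Theta(t)\le(t-1)_+,\qquad \tfrac12(t-2)_+^2\le\Gamma(t)\le\tfrac12(t-1)_+^2.$$

Put $w=\|z\|^2$ and $\rho=\sqrt{1+w}$, and define
$$N(s)=6\,\Theta(s/6+2),\qquad P(z,s)=\rho\,\Theta(s/\rho).$$
With subscripts denoting partial derivatives, these functions satisfy:

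- $s_+\le N\le(s+6)_+$, $\ 0\le N'\le1$ and $0\le N''\le\frac13$. Also $N''=0$ for $s\ge0$.
- $(s-2\rho)_+\le P\le(s-1)_+$, $\ 0\le P_s\le1$ and $P_{ss}\ge0$.

We also have
$$\|D^jP\|\le C_j\,\rho^{1-j}\qquad(j\ge1). \tag{5}$$
Indeed, $P$ is the restriction to $\zeta=(1,z)$ of $\|\zeta\|\Theta(s/\|\zeta\|)$. This function is positively homogeneous of degree one in $(\zeta,s)$, so it suffices to bound its derivatives at $\|\zeta\|=1$. There it is locally zero if $s<1$, and locally equal to $s-(2-\Theta(2))\|\zeta\|$ if $s>2$. For $s\in[1,2]$, the chain rule gives bounds independent of the dimension.

**Step 2: the valley.** Define
$$G(z,s)=-\Gamma(s)+3\big(w-\theta(w)\big)P(z,s)-3\big(1-\theta(w)\big)N(s).$$
All three terms vanish when $w\ge2$ and $s\le1$. Since $0\le w-\theta(w)\le w$,
$$G\ge-\Gamma-3N,\qquad G_s\le3w,\qquad G_{ss}\ge-\theta(s)-3N''(s)\ge-1. \tag{6}$$
The first inequality is an equality at $z=0$. The last holds because $\theta(s)$ and $N''(s)$ are never both nonzero.

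To bound derivatives, write
$$G=-\Gamma-3N+3wP-3E,\qquad E=\theta(w)(P-N).$$
The derivatives of $z\mapsto\theta(w)$ are bounded and vanish unless $1\le w\le2$, where $|P-N|\le10$. So all derivatives of $E$ of positive order are bounded. Also $E=0$ for $w\le1$.

By (5) and the Leibniz rule, $\|D^j(wP)\|\le C_j\rho^{3-j}$ for $j\ge3$. Thus $\|D^jG\|\le C_j$ for $j\ge3$. Near the origin $G=-3N(s)$, so integrating from the origin gives
$$\|D^jG\|\le C_j\,r^{(3-j)_+}\qquad\text{for all }j\ge0,\ \ \|z\|\le 2r,\ \ |s|\le2r. \tag{7}$$
Finally, $\nabla_zG_s=6zP_s+3w\nabla_zP_s-3\nabla_zE_s$. The last term is bounded and vanishes for $\|z\|\le1$, so (5) gives
$$\|\nabla_zG_s\|\le C\|z\|. \tag{8}$$

**Step 3: convexity on a ball.** For a constant $K$ to be chosen, let
$$W(x)=\tfrac12\|y\|^2+G(z,s_u(y))+Krw+\frac2r\,w\|y\|^2.$$
This function is smooth on $\|x\|<3r$. On $\|x\|\le2r$ we have $\|y-3ru\|\ge r$, and hence
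$$|s_u|\le\|y\|,\qquad\|\nabla s_u\|=1,\qquad-\tfrac1rI\preceq\nabla^2s_u\preceq0,\qquad\|D^js_u\|\le C_jr^{1-j}.$$

In the chain rule for the $j$th derivative of $G(z,s_u(y))$, a term containing $D^iG$, with $i\le j$, is at most $C_jr^{(3-i)_+}r^{i-j}$ by (7). Therefore
$$\|D^jW\|\le C_j\,r^{(3-j)_+}\qquad\text{for all }j\ge0,\ \ \|x\|\le2r. \tag{9}$$

Consider a direction $(a,b)\in\mathbb R^m\times\mathbb R^n$. The second derivative of the first two terms of $W$ in this direction is
$$\|b\|^2+G_{ss}\langle\nabla s_u,b\rangle^2+G_s\,D^2s_u[b,b]+2\langle\nabla_zG_s,a\rangle\langle\nabla s_u,b\rangle+D_z^2G[a,a].$$
By (6)–(8), this is at least
$$-\frac{3w}r\|b\|^2-C\|z\|\|a\|\|b\|-Cr\|a\|^2,$$
with $C$ independent of $K$. The other two terms of $W$ contribute at least
$$2Kr\|a\|^2+\frac{4w}r\|b\|^2-32\|z\|\|a\|\|b\|.$$
The sum is at least
$$\frac{\|z\|^2\|b\|^2}r-(C+32)\|z\|\|a\|\|b\|+(2K-C)r\|a\|^2,$$
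which is nonnegative once $2K-C\ge(C+32)^2/4$. Fix such a $K$. Then $W$ is convex on $\|x\|\le2r$.

**Step 4: extension to $\mathbb R^d$.** Let $\chi(x)=1-\theta(\|x\|^2/(2r^2))$. It equals $1$ for $\|x\|\le\sqrt2r$, vanishes for $\|x\|\ge2r$, and has $\|D^j\chi\|\le C_jr^{-j}$. Define
$$F_u(x)=\chi(x)W(x)+K'r^3\,\Theta(\|x\|^2/r^2).$$
By the Leibniz rule, $\chi W$ satisfies the bounds (9) on all of $\mathbb R^d$.

The second term is convex, and its derivatives of order $j\ge2$ are at most $C_jK'r^{3-j}$. For $\|x\|\ge\sqrt2r$ its Hessian is $2K'rI$, which dominates that of $\chi W$ when $K'$ is a large constant. For $\|x\|\le\sqrt2r$ both terms are convex. So $F_u$ is convex and has property 1.

Define $F_0$ by the same formulas with $G$ deleted. Property 2 holds because $G$ vanishes for $w\ge2$ and $s\le1$.

For property 3, we have $s_u(ru)=r$, so
$$F_u(0,ru)=\tfrac12r^2-\Gamma(r)-3N(r)\le\tfrac12r^2-\tfrac12(r-2)^2-3r\le-r.$$
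Since $\Gamma(s_u)\le\frac12\|y\|^2$, (6) gives $W\ge-3N(s_u)\ge-3(s_u+6)_+$. The same bound holds for $F_u$, because $0\le\chi\le1$ and $\Theta\geq0$. For $\|x\|\ge2r$, only the nonnegative second term remains. ∎

**Lemma 11.** *Suppose $84\le r\le n/(8\log(8T))$. For every algorithm making $T$ queries to the isotropic oracle of radius $6$, there is a $u$ such that its output $(\hat z,\hat y)$ on $F_u$ has $s_u(\hat y)<1$ with probability at least $1/2$. The same holds if one fixed smooth function is added to every $F_u$.*

*Proof.* Run the algorithm on $F_0$, and draw $u$ uniformly from the sphere, independently of this run.

Let $B^k(a)$ denote the ball of radius $a$ in $\mathbb R^k$. The ball $B^d(6)$ contains $B^m(6/\sqrt2)\times B^n(6/\sqrt2)$. So, for any query, the probability that the $z$-part of its view has norm at most $3/2$ is at most
$$\frac{\operatorname{vol}B^m(3/2)\ \operatorname{vol}B^n(6)}{\operatorname{vol}B^d(6)}\le4^{-m}2^{d/2}\le2^{-d/2}\le\frac1{4T}.$$

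Next let $\tau^2=1/(4r)$. For fixed $y$, the spherical cap bound [17, Lemma 2.2] states that
$$\Pr\big[\langle u,y\rangle>\tau\|y\|\big]\le e^{-n\tau^2/2}, \tag{10}$$
and the right side is at most $1/(8T)$. Outside this event,
$$\|y-3ru\|^2\ge\|y\|^2-6r\tau\|y\|+9r^2\ge9r^2(1-\tau^2),$$
so $s_u(y)\le3r\tau^2<1$. This holds however large $y$ is.

By a union bound, with probability at least $1/2$ all $T$ views lie in the open set of Lemma 10(2), and $s_u(\hat y)<1$. On this event, $F_u$ and $F_0$ agree near every view. By induction over the queries, the run on $F_u$ with the same randomness is identical to the run on $F_0$. Averaging over $u$ proves the claim.

Adding a fixed function to both $F_u$ and $F_0$ changes nothing in this argument. ∎

**Proof of Theorem 3.** Take
$$r=\min\Big\{\frac R\delta,\ \frac n{8\log(8T)}\Big\},\qquad A=c\min\Big\{\frac{L\delta^2}r,\ H\delta^{q+1}\Big\},\qquad f(x)=A\,F_u(6x/\delta).$$
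The hypotheses ensure $r\ge84$. By Lemma 10, for small $c$,
$$\|D^2f\|\le CAr/\delta^2\le L,\qquad\|D^{q+1}f\|\le CA/\delta^{q+1}\le H.$$
By Lemma 10(3), $f$ has a minimizer of norm at most $r\delta/3\le R$. Thus $f\in\mathcal F_q(L,H,R)$.

The rescaling turns the isotropic oracle of radius $\delta$ for $f$ into that of radius $6$ for $F_u$. Choose $u$ by Lemma 11. With probability at least $1/2$ we have $f(\hat x)\ge-21A$, whereas $f^*\le-Ar$. The error is then at least $Ar/2$, which is the claimed bound. ∎

**Proof of the lower bound in Theorem 5.** Take $r=c\sqrt{L/\mu}$, which satisfies the conditions of Lemma 11. Define
$$\widetilde F_u(x)=F_u(x)+\frac{\|x\|^2}{2r},\qquad f(x)=\frac{\mu r\delta^2}{36}\,\widetilde F_u(6x/\delta).$$
Then $f$ is $\mu$-strongly convex, $\|D^2f\|\le C\mu r^2\le L$, and $\|D^3f\|\le C\mu r/\delta\le C\sqrt{L\mu}/\delta$.

Since $\widetilde F_u(0,ru)\le-r/2$, Lemma 10(3) shows that the minimizer of $\widetilde F_u$ has $s_u\ge r/6-6$. By Lemma 11, for some $u$ the rescaled output has $s_u<1$ with probability at least $1/2$. As $s_u$ is $1$-Lipschitz, the two points are then at distance at least $r/6-7\ge r/12$. In the original scale, $\|\hat x-x^*\|\ge r\delta/72$. ∎

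## B Error Floors for Weaker Oracles

### B.1 Upper Bounds

**Lemma 12.** *Let $f\in\mathcal F(L,R)$ and $\eta=\epsilon/(6R)$. Given gradient estimates with error at most $\frac14\|\nabla f(x)\|+\eta$, one can reach error $\epsilon$ in $O(\kappa\log\kappa)$ steps.*

*Proof.* If $\eta>LR$, output the origin. Otherwise let $\psi(x)=f(x)+\frac{\eta}{2R}\|x\|^2$. This function is $2L$-smooth and $\frac\eta R$-strongly convex, and its minimizer has norm at most $R$. Hence $\frac\eta R\|x\|\le\|\nabla\psi(x)\|+\eta$, and so $\|\nabla f\|\le2\|\nabla\psi\|+\eta$.

The induced estimate of $\nabla\psi$ thus has an error $e$ with $\|e\|^2\le\frac12\|\nabla\psi\|^2+4\eta^2$. A step of size $1/(2L)$ changes $\psi$ by at most $(\|e\|^2-\|\nabla\psi\|^2)/(4L)$. Therefore
$$\psi(x_{t+1})-\min\psi\le\Big(1-\frac\eta{4LR}\Big)\big(\psi(x_t)-\min\psi\big)+\frac{\eta^2}L.$$
Starting from the origin, this gap is at most $5\eta R$ after $O(\kappa\log\kappa)$ steps. The claim follows from $\min\psi\le f^*+\eta R/2$. ∎

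**Proof of the upper bound in Theorem 6.** Querying all $d$ coordinates estimates $\nabla f(x)$ within $L\delta\sqrt d$. Apply Lemma 12. ∎

**Proof of the upper bound in Theorem 7.** Any answer $\hat f(x)$ satisfies
$$|\hat f(x)-f(x)|\le\delta\|\nabla f(x)\|+\tfrac12L\delta^2. \tag{11}$$

For the second term of the bound, recall that $\|\nabla f\|^2\le2L(f-f^*)$. If $\epsilon\ge L\delta^2$, the right side of (11) is thus at most $2\delta\sqrt{L(f(x)-f^*+\epsilon)}$. Lemma 9 applies once $\epsilon\ge CL\delta^2d^2\log(d\kappa)$. We use it with $\epsilon/17$ in place of $\epsilon$.

For the first term, fix $x$, put $g=\|\nabla f(x)\|$, and obtain one answer $\hat f_0$ at $x$. Then average
$$\frac{\hat f(x+8\delta\xi)-\hat f_0}{8\delta}\,\xi$$
over fresh standard Gaussian vectors $\xi$.

With exact values, the mean would be $\mathbb E\nabla f(x+8\delta\xi)$, which is within $8L\delta\sqrt d$ of $\nabla f(x)$. By (11), the value error has conditional root mean square at most $\delta(g+9L\delta\sqrt d)$. Cauchy–Schwarz in each direction bounds the total conditional bias by $g/8+10L\delta\sqrt d$.

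Each sample has norm at most $C(g+L\delta)(1+\|\xi\|)^3$. As in Step 3 of Lemma 9, polynomially many samples make the fluctuation at most $(g+L\delta)/8$ in every step of Lemma 12, with probability at least $0.9$. The gradient error is then at most $g/4+11L\delta\sqrt d$, and Lemma 12 applies. ∎

### B.2 Lower Bounds

By scaling the objective, we may assume $L=2$.

**Proof of the lower bound in Theorem 6.** Let $n=\lfloor d/2\rfloor$, $b=R/\sqrt n$ and $\varphi(t)=\int_0^{|t|}\min\{s,\delta\}\,ds$. The functions
$$f_\pm(x)=\sum_{j=1}^n\Big[\tfrac12(x_{2j-1}-x_{2j})^2+\varphi(x_{2j-1}+x_{2j}\mp b)\Big]$$
belong to $\mathcal F(2,R)$ and have minimum zero.

Shifting the $j$th pair by $(a/2,-a/2)$ changes its two partial derivatives by $a$ and $-a$. Since $|\varphi'|\le\delta$, the oracle can cancel the term $\varphi'$ in whichever partial derivative is requested. Its answers are then identical for $f_+$ and $f_-$.

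As $\varphi$ is even and convex, every $x$ satisfies
$$f_+(x)+f_-(x)\ge2n\varphi(b)\ge\min\{R^2,\ \delta R\sqrt n\}.$$
For one of the two signs, the error is at least half of this with probability at least $1/2$. ∎

**Proof of the lower bound in Theorem 7.** Let $\tau^2=2\log(8T)/d$, so that $\tau\le1/4$ by hypothesis. Put
$$\Lambda=\min\Big\{R,\ \frac\delta{16\tau^3}\Big\},\qquad\beta=\min\Big\{\frac\Lambda{16},\ \frac\delta{16\tau}\Big\},$$
and note that $\Lambda\tau^2\le\beta$. Let
$$\Psi(t)=-\int_t^\infty\min\{s,(\Lambda+\beta-s)_+\}\,ds.$$
For a unit vector $u\in\mathbb R^d$, define
$$f_u(x)=\tfrac12\|x\|^2+\Psi(\|x-\Lambda u\|),\qquad f_0(x)=\tfrac12\|x\|^2+\Psi\big(\sqrt{\|x\|^2+\Lambda^2}\big).$$

Since $\Psi'$ is $1$-Lipschitz and $0\le\Psi'(t)\le t$, the function $f_u$ is convex and $2$-smooth. Its gradient vanishes at $\Lambda u/2$, so $f_u\in\mathcal F(2,R)$. Evaluating at $(\Lambda-\beta)u/2$ gives $\min f_u\le-\Lambda\beta/2$.

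Call $x$ *typical* if $|\langle u,x\rangle|\le\tau h$, where $h=\|x\|$. For such $x$, both $t=\|x-\Lambda u\|$ and $t_0=\sqrt{h^2+\Lambda^2}$ are at least $\Lambda(1-\tau^2)\ge\Lambda-\beta$. On that range, $\Psi'\le2\beta$ and $\Psi\ge-2\beta^2$. Also
$$|t-t_0|=\frac{2\Lambda|\langle u,x\rangle|}{t+t_0}\le2\tau h.$$
Hence
$$f_u(x)\ge-2\beta^2\ge-\Lambda\beta/8,\qquad|f_u(x)-f_0(x)|\le4\beta\tau h\le\delta h/4. \tag{12}$$

We claim that every typical $x$ has a view $v$ with $f_u(v)=f_0(x)$. For $x=0$, take $v=0$. Otherwise let $x_\perp$ be the component of $x$ orthogonal to $u$, and let $e=x_\perp/\|x_\perp\|$.

- If $h\le\delta/(2\tau)$, take $v=he$. Then $f_u(v)=f_0(x)$ and $\|v-x\|\le2\tau h\le\delta$.
- Otherwise $h>2\delta$. For $|a|\le\delta$, the derivative of $a\mapsto f_u(x+ae)$ is at least $\|x_\perp\|-\delta\ge h/4$. By (12) and the intermediate value theorem, some such point has value $f_0(x)$.

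The oracle may therefore answer $f_0(x)$ at every typical query. At other queries, let it answer exactly.

Run the algorithm with the answers $f_0$, and draw $u$ uniformly and independently. By (10) in dimension $d$, all $T$ queries and the output are typical with probability at least $1-2(T+1)/(8T)\ge1/2$. On this event the run on $f_u$ is identical, and by (12) its error is at least
$$\tfrac38\Lambda\beta\ \ge\ c\min\{R^2,\ \delta R/\tau,\ \delta^2/\tau^4\}.$$
Averaging over $u$ completes the proof. ∎
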